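# Learning Mixtures of Many Overlapping Gaussians in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of recovering the components of a mixture of $k$ Gaussians in $\mathbb R^n$ with unknown, unequal covariances. When the components overlap, the known worst-case algorithms take time at least exponential in $k$. We give an algorithm whose dependence on $k$ is subexponential. If the parameters are bounded by $\rho\ge\log k$ and are $1/\rho$ apart, it learns them to accuracy $\epsilon$ in time $(2n)^{Q^{O(1)}}\epsilon^{-4}$, where
$$Q=\rho\,\exp\sqrt{\log k\,\log\rho}.$$
The exponent of $n$ is therefore $k^{o(1)}$ whenever $\rho=k^{o(1)}$.

The algorithm rests on an *isolation theorem*: in a sum of exponentials of quadratics with separated Hessians, some term dominates all the others within distance $Q^{O(1)}$ of the origin. We use this theorem both to find a component and to certify that what was found is a component. Thanks to the certificates, components can be subtracted one at a time without accumulating error.

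This unusual dependence on $k$ is optimal up to the constant in the exponent of $Q$.

## 1 Introduction

A Gaussian Mixture Model (GMM) is a distribution $F=\sum_{j=1}^k w_jF_j$ on $\mathbb R^n$, where $F_j=\mathcal N(\mu_j,\Sigma_j)$ and the positive weights $w_j$ sum to one. The learning problem is to estimate the weights, means and covariances from samples.

Moitra and Valiant [MV10] solved this problem in polynomial time for each fixed $k$. They also showed that $e^{\Omega(k)}$ samples can be necessary. In their hard instance, neighboring components are at distance about $1/\sqrt k$. The instance says nothing about mixtures whose components are visibly different but overlap too much to be clustered. In this paper we show that, for bounded parameters, such mixtures can be learned in time subexponential in $k$.

### 1.1 A Brief History

The line of work begun by Dasgupta [Das99] learns a mixture by clustering its samples, which requires nearly disjoint components. Kalai, Moitra and Valiant [KMV10], Moitra and Valiant [MV10], and Belkin and Sinha [BS10] removed this requirement by using moments. Bakshi et al. [BDJ+22] obtained a robust algorithm whose dependence on the dimension is $n^{O(k)}$. Its running time is still doubly exponential in $k$; see the discussion in [CKS24]. Chen, Kontonis and Shah [CKS24] learn a sampler for a well-conditioned mixture, though not its parameters, in time $n^{\mathrm{poly}(k/\epsilon)}$. Nguyen, Le, Rinaldo and Ho [NLRH26] determine how estimation rates depend on separation when $k$ and $n$ are fixed.

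Much more is known about large $k$ when the components are spherical. Regev and Vijayaraghavan [RV17] showed that separation $\sqrt{\log k}$ is the threshold for polynomial sample complexity, and Liu and Li [LL22] nearly reached it in polynomial time. Diakonikolas and Kane [DK20] gave quasi-polynomial algorithms. Qiao et al. [QGR+22] handle arbitrarily small separation by Fourier analysis, and they propose general covariances as a direction for future work.

For non-spherical components, fast algorithms are known when the covariance is shared and the means are far apart [BS23], and in a smoothed model with $n=\Omega(k^2)$ [GHK15]. We know of no earlier algorithm that recovers worst-case overlapping components with general covariances in time subexponential in $k$.

### 1.2 Main Results

The parameter distance between two Gaussians is $D_p(F_j,F_l)=|\mu_j-\mu_l|+\|\Sigma_j-\Sigma_l\|_F$. We write $D$ for statistical (total variation) distance.

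**Definition 1.** A GMM has *aspect ratio* $\rho$ if $D_p(F_j,F_l)\ge1/\rho$ for $j\ne l$, and every component satisfies
$$|\mu_j|\le\rho,\qquad \|\Sigma_j-I\|_F\le\rho,\qquad |\mathrm{tr}(\Sigma_j-I)|\le\rho .$$

Two components may differ only in their means, only in their covariances, or in both. No genericity is assumed. Throughout, let
$$Q(k,\rho)=\rho\,\exp\sqrt{\log k\,\log\rho}.$$

**Theorem 1.** *Let $\rho\ge\max(2,\log k)$ and $Q=Q(k,\rho)$. Suppose we are given samples from a GMM in $\mathbb R^n$ with at most $k$ components, aspect ratio $\rho$, and weights at least $\epsilon$. There is an algorithm that, with probability at least $9/10$, estimates every weight to within $\epsilon$ and every component to within parameter distance $\epsilon$. Its running time and number of samples are at most $(2n)^{Q^{O(1)}}\epsilon^{-4}$.*

All implied constants in this paper are absolute, and time counts operations on real numbers. The algorithm uses only moments of order $Q^{O(1)}$, whereas the univariate algorithm of [MV10] uses $4k-2$ moments. A short dimension count shows that $Q$ is the right quantity.

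**Proposition 2.** *Let $k$ be large and $\log k\le\rho\le k$. In dimension at most $3\sqrt{\log k}$, there are GMMs $F,F'$ of aspect ratio $\rho$, with the same $k$ components, such that:*

- *all weights are at least $1/(2k)$;*
- *some component has weights in $F$ and $F'$ that differ by at least $1/k$;*
- *$D(F,F')\le2^{-Q^{1/7}}$.*

So for $\epsilon=1/(3k)$ and $3\sqrt{\log k}\le n\le\mathrm{poly}(k)$, the optimal running time in this range of $\rho$ is
$$\exp\exp\,\Theta\big(\sqrt{\log k\,\log\rho}\,\big).$$
At $\rho=k^{\Theta(1)}$, where the hard instance of [MV10] lies, this is $\exp(k^{\Theta(1)})$. At $\rho=k^{o(1)}$ it is $\exp(k^{o(1)})$.

### 1.3 Applications

Theorem 1 has an affine-invariant form. Following [MV10], an estimate is *$\epsilon$-close* if, after relabeling, every weight is correct to within $\epsilon$ and every component is correct to within statistical distance $\epsilon$.

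**Corollary 3.** *Suppose that the covariances are nonsingular, the weights are at least $\epsilon$, and for all $j\neq l$,*
$$\Delta\le D(F_j,F_l)\le1-\Delta,\qquad \det\Sigma_j\le e^{1/\Delta}\det\Sigma_l .$$
*Then with probability at least $4/5$ we can find an $\epsilon$-close estimate in time $(2n)^{Q^{O(1)}}\epsilon^{-4}$, where $Q=Q(k,\log k+1/\Delta)$. The condition on determinants can be dropped if $Q=Q(k,\log k+n/\Delta)$.*

Here every two components overlap, so accurate clustering is impossible. For constant $\Delta$, the exponent of $n$ in the first statement is $\exp O(\sqrt{\log k\log\log k})$. We defer the proof to Appendix C.

An $\epsilon$-close estimate satisfies $\sum_j\|w_jF_j-\hat w_j\hat F_j\|_1\le(k+2)\epsilon$. The corollary therefore also gives proper density estimation and nearly Bayes-optimal classification for these mixtures in subexponential time.

### 1.4 Comparing Equal Covariances to Unequal Ones

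When all covariances equal $I$, one can deconvolve and apply a filter that responds only to means near a chosen point. Each component can then be found without reference to the others. Unequal covariances obstruct this approach. A Gaussian is an average of narrower Gaussians, so a filter that responds to it must respond to some of them as well.

Teicher's proof of identifiability [Tei63] suggests an alternative: far enough into the tails, one component dominates. There are three obstacles to turning this into an algorithm.

1. Along a line, the $k$ variances may be only $1/k$ apart. Dominance then sets in so far out that exponentially many samples are needed to see it.
2. Some components dominate nowhere that we can look. They become visible only after others are subtracted, and $k$ successive subtractions compound the error.
3. Many components together can imitate a single Gaussian, so an apparent component may be spurious.

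## 2 Outline and Definitions

We overcome the first obstacle by looking for a dominant term in several *complex* variables at once (Section 3). This separates components whose covariances differ.

To separate components whose means differ, we restrict the generating function to the plane $(1+\mathrm i)\mathbb R^d$. On this plane, covariances affect only the phase of a term, while means control its size.

For the second obstacle, we treat the difference between a component and its current estimate as a single small term. It competes for dominance like any other term, and when it wins, the estimate is improved.

For the third, we apply the isolation theorem again, this time to the residual that a proposed update would leave. If that residual is small near one point, the update must be correct.

Section 4 combines these ideas into an algorithm for low dimensions. Section 5 reduces the general case to it.

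### 2.1 Definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix. The product $z\cdot z'=\sum_a z_az'_a$ on $\mathbb C^d$ is bilinear. For $\theta=(\nu,A)$, with $\nu$ a real vector and $A$ a real symmetric matrix, set
$$\|\theta\|=|\nu|+\|A\|_F,\qquad e_\theta(z)=\exp(\nu\cdot z+\tfrac12z^TAz).$$

**Definition 2.** A *Gaussian sum* is a function $\sum_jw_je_{\theta_j}$ with $w_j>0$. It is *$\delta$-separated* if $\|\theta_j-\theta_l\|\ge\delta$ for $j\ne l$.

The moments of a GMM determine the Taylor coefficients of a Gaussian sum, because
$$\mathbb E_{X\sim F}\exp(z\cdot X-\tfrac12z\cdot z)=\sum_jw_j\,e_{(\mu_j,\Sigma_j-I)}(z).\tag{1}$$

From now on, $\Lambda$ is a parameter that exceeds a sufficiently large absolute constant.

## 3 Isolating a Term

### 3.1 Outline

Let $u_1,\dots,u_N$ be the real parts of complex quadratic polynomials on $\mathbb C^d$, where $d\le\Lambda$ and $\log N\le\Lambda$. Assume that the Hessians $H_j$ of these polynomials satisfy $\|H_j\|\le1$. The linear and constant coefficients are arbitrary. Call $j$ and $l$ *twins* if $\|H_j-H_l\|_F<1/\Lambda$, and assume that no three indices are pairwise twins. Put $\Phi=\max_ju_j$.

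**Theorem 4 (Isolation).** *There is a constant $C_0\ge3$ with the following property. Let $T\ge Q(N,\Lambda)^{C_0}$, $1\le K\le2\Lambda^2$ and $L\ge1$. Then there are a point $\zeta$, an index $j$, and a set $\mathcal I$ consisting of $j$ and at most one twin of $j$, such that:*

*(a) $u_j(\zeta)\ge\Phi(0)+K|\zeta|^2-LT$;*

*(b) $u_l(\zeta+h)\le u_j(\zeta+h)-L+\Lambda K|h|^2$ for all $l\notin\mathcal I$ and all $h\in\mathbb C^d$.*

We lower a paraboloid onto the graph of $\Phi$ and examine the indices that are nearly tied where it touches. If their Hessians differ in $r$ independent complex directions, the leading index can lead in this way only near a set of codimension $r$. Then $N$ such sets cannot fill a ball of radius much larger than $N^{1/r}$. If the Hessians differ in fewer directions, they are essentially $r\times r$ matrices, so there are only $\Lambda^{O(r^2)}$ of them. The two cases balance at $r\approx\sqrt{\log N/\log\Lambda}$.

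Touching by paraboloids is borrowed from the Alexandrov–Bakelman–Pucci method for elliptic equations [CC95]. Bounding the size of a set through a cone condition is standard in geometric measure theory. Breaking ties by a random perturbation recalls the isolation lemma of [MVV87].

### 3.2 Contact Points

We regard $\mathbb C^d$ as $\mathbb R^{2d}$ when taking gradients of real functions. In this subsection, $K$ is any number in $[1,\Lambda^3]$.

A *contact point for $y$* is a maximizer $\zeta$ of $\Phi(z)-K|z-y|^2$. An index $l$ is *$L$-tied* there if $u_l(\zeta)\ge\Phi(\zeta)-L$, and it is a *leader* if $u_l(\zeta)=\Phi(\zeta)$. Define the gap functions
$$g_l(z)=\Phi(\zeta)-K|\zeta-y|^2+K|z-y|^2-u_l(z).$$
Each $g_l$ is a nonnegative quadratic, and its quadratic part is positive definite and at most $2K|z|^2$. Hence
$$\sqrt{g_l}\text{ is }\sqrt{2K}\text{-Lipschitz},\qquad|\nabla g_l|^2\le8Kg_l.\tag{2}$$

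**Lemma 5.** *There is a constant $C_1$ with the following property. Let $r\ge1$ be an integer, $L\ge1$, $\mathcal J$ a set of indices, and $Y\ge\sqrt L\,|\mathcal J|^{1/r}\Lambda^{C_1r}$. Suppose that for all $y$ in some ball of radius $Y$, every leader at every contact point for $y$ belongs to $\mathcal J$. Then at one of these contact points, at most $2\Lambda^{4(r-1)^2}$ indices are $L$-tied. If $r=1$ and there are two, they are twins.*

*Proof.* We will twice use a consequence of Cramer's rule. If a basis of maximum volume is chosen from a finite spanning set, then every member of the set has coefficients of modulus at most $1$ in that basis.

Consider a contact point with leader $j$, and put $M_l=H_l-H_j$ for each $L$-tied index $l$. Let $\mathcal L$ index a maximum-volume basis for the complex span of these matrices, so $|\mathcal L|\le d^2$. Let $G$ be the average of $M_l^*M_l$ over $\mathcal L$, with $G=0$ if $\mathcal L$ is empty. Every tied $l$ satisfies
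$$|M_lh|\le d^2(h^*Gh)^{1/2}.$$
Call the contact point *flat* if $G$ has fewer than $r$ eigenvalues above $\Lambda^{-8}$.

**Step 1: a flat point satisfies the conclusion.** Let $\Pi$ project onto the eigenvectors with eigenvalues above $\Lambda^{-8}$. Then $\|M_l(I-\Pi)\|_F\le\Lambda^{-3/2}$. Since $M_l$ is symmetric,
$$\|M_l-\Pi^TM_l\Pi\|_F\le2\Lambda^{-3/2}\le1/(8\Lambda).$$
The matrices $\Pi^TM_l\Pi$ lie in a ball of radius $2\sqrt d$, in a space of real dimension at most $2(r-1)^2$. This ball is covered by $\Lambda^{4(r-1)^2}$ balls of radius $1/(8\Lambda)$. Indices that fall in the same small ball are twins, so each small ball holds at most two.

**Step 2: a point that is not flat has a positive subspace.** Define the real quadratic form
$$\Psi(h)=\frac1{|\mathcal L|}\sum_{l\in\mathcal L}\Big(\tfrac12\mathrm{Re}\,h^TM_lh+\frac{|M_lh|^2}{24K}\Big),\qquad\text{so that }|\Psi(h)|\le2|h|^2.$$
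Let the columns of $U$ be the top $r$ orthonormal eigenvectors of $G$. Choose $r$ rows of $U$ with maximum volume. The resulting square submatrix has an inverse of norm at most $\sqrt{rd}\le\Lambda$. So $h^*Gh\ge\Lambda^{-10}|h|^2$ on the corresponding coordinate subspace $\mathbb C^r$.

The first part of $\Psi$ changes sign under $h\mapsto\mathrm ih$. It is therefore nonnegative on some real $r$-dimensional subspace of this $\mathbb C^r$. On that subspace $\Psi(h)\ge\kappa|h|^2$, where $\kappa=\Lambda^{-14}$.

In each coordinate $\mathbb C^r$, fix a $\kappa/12$-net of the real $r$-dimensional subspaces, measuring distance by the operator norm between projections. Let $\mathcal W$ be the union of these nets, so that $|\mathcal W|\le\Lambda^{O(r^2)}$. Then some $W\in\mathcal W$ satisfies
$$\Psi(h)\ge\kappa|h|^2/2\quad\text{for all }h\in W.\tag{3}$$

**Step 3: a cone condition.** Let $\zeta$ and $\zeta'=\zeta+h$ be contact points, for $y$ and $y'$, that have the same leader $j$. Let $l$ be $L$-tied at $\zeta$, and put $\varphi=u_l-u_j$.

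The gap functions at $\zeta'$ show that $\varphi(\zeta'+v)\le2K|v|^2$ for all $v$. The quadratic part of $\varphi$ is at least $-|v|^2$. Optimizing over $v$ gives
$$\varphi(\zeta')+|\nabla\varphi(\zeta')|^2/(12K)\le0.$$
At $\zeta$ we have $\varphi(\zeta)\ge-L$, and (2) gives $|\nabla\varphi(\zeta)|\le V:=\sqrt{8KL}$. Hence
$$\varphi(\zeta')\ge-L-V|h|+\tfrac12\mathrm{Re}\,h^TM_lh,\qquad|\nabla\varphi(\zeta')|^2\ge\tfrac12|M_lh|^2-V^2.$$
Combining these three inequalities and averaging over $\mathcal L$ gives $\Psi(h)\le2L+V|h|$. If (3) holds at $\zeta$ and $h\in W$, it follows that $|h|\le4V/\kappa$.

**Step 4: counting.** Let $E_{j,W}$ be the set of $y$ that have a contact point with leader $j$ at which (3) holds for some set $\mathcal L$ of $L$-tied indices. This set is closed.

Such a contact point maximizes $u_j(z)-K|z-y|^2$, so $y=\zeta-\nabla u_j(\zeta)/(2K)$. This is an invertible real affine function of $\zeta$, with Lipschitz constant at most $3/2$. Let $W_j$ be the image of $W$ under its linear part. By Step 3, $E_{j,W}$ meets each translate of $W_j$ in a set of diameter at most $6V/\kappa$.

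Draw $y$ from the spherical Gaussian about the center of the given ball, with standard deviation $s=Y/(2\sqrt d)$ in each real coordinate. It lies in the ball with probability at least $1/2$. Conditioning on its component orthogonal to $W_j$ gives $\Pr[y\in E_{j,W}]\le(6V/(\kappa s))^r$. The sum of these probabilities over $j\in\mathcal J$ and $W\in\mathcal W$ is at most
$$|\mathcal J|\,\Lambda^{O(r^2)}(\sqrt L/Y)^r,$$
which is less than $1/2$ if $C_1$ is large. So some $y$ in the ball avoids all these sets. By Step 2, its contact points are flat. ∎

### 3.3 Recursion

*Proof of Theorem 4.* Let $r_0=2^p$, with $p\ge0$, be the least power of two such that $N\le\Lambda^{r_0^2}$. Then $r_0\le1+2\sqrt{\log N/\log\Lambda}\le\Lambda/8$. For $0\le s\le p$ set
$$r_s=2^{p-s},\quad K_s=2^{s+1}K,\quad Y_s=\sqrt{L_s}\,\Lambda^{(C_1+16)r_s},$$
where $L_p=2L$ and $L_{s-1}=\Lambda^4Y_s^2$. Every $K_s$ is at most $\Lambda K/4\le\Lambda^3$. Since $\sum_sr_s\le2r_0$, we have $Y_0^2\le L\Lambda^{O(r_0)}$.

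We construct points $y_s$ with contact points $\zeta_s$, for the constant $K_s$, such that the set $\mathcal J_s$ of $L_s$-tied indices satisfies the conclusion of Lemma 5 with $r=r_s$. For $s=0$, apply the lemma to the set of all indices and the ball $|y|\le Y_0$.

Now let $s\ge1$, and consider $y=\frac12(\zeta_{s-1}+y_{s-1})+v$ with $|v|\le Y_s$. The previous paraboloid lies above $\Phi$ and touches it at $\zeta_{s-1}$. So moving $z$ from $\zeta_{s-1}$ to $\zeta_{s-1}+h$ changes $\Phi(z)-K_s|z-y|^2$ by at most
$$-K_{s-1}|h|^2+4K_{s-1}|h||v|.$$
Every contact point for $y$ therefore lies within $4Y_s$ of $\zeta_{s-1}$.

By (2), the square roots of the previous gap functions change by at most $\sqrt{L_{s-1}}/4$ over this distance. An index outside $\mathcal J_{s-1}$ thus remains strictly below the previous leader, and all new leaders belong to $\mathcal J_{s-1}$. Since $|\mathcal J_{s-1}|\le\Lambda^{16r_s^2}$, Lemma 5 provides $y_s$ and $\zeta_s$.

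Take $\zeta=\zeta_p$, $\mathcal I=\mathcal J_p$, and a leader $j$ at $\zeta$. By (2), the final gap functions satisfy $g_j(\zeta+h)\le2K_p|h|^2$, and $g_l(\zeta+h)\ge L-2K_p|h|^2$ for $l\notin\mathcal I$. Subtracting proves (b).

For (a), let $j_0$ be a leader at $\zeta_0$. Note that $|\zeta-\zeta_0|\le4\sum_{s\ge1}Y_s\le Y_0$. Use the first gap function, and compare $\zeta_0$ with $0$ in the first maximization:
$$u_j(\zeta)\ge u_{j_0}(\zeta)\ge\Phi(0)-K_0|y_0|^2+K_0|\zeta-y_0|^2-2K_0Y_0^2\ge\Phi(0)+K|\zeta|^2-4K_0Y_0^2.$$
Finally, $4K_0Y_0^2\le L\Lambda^{O(r_0)}\le LT$ if $C_0$ is large. ∎

## 4 Certified Pursuit

### 4.1 Outline

Assume that $d\le\Lambda$ and $\log(k+1)\le\Lambda$. Fix the scales
$$T=\lceil Q(k+1,\Lambda)^{C_0}\rceil\ge\Lambda^3,\qquad R=T^3,\qquad S=T^8,\qquad t=S^3.$$
Let $f$ be an unknown $4/\Lambda$-separated Gaussian sum on $\mathbb C^d$. Assume that it has at most $k$ terms, each with $w_j\le1$ and $\|\theta_j\|\le1/100$. The algorithm maintains a $2/\Lambda$-separated Gaussian sum $\hat f$.

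**Definition 3.** A term $we_\theta$ of $f$ and a term $w'e_{\theta'}$ of $\hat f$ are *paired* if $\|\theta-\theta'\|\le S^{-4}$. The residual $f-\hat f$ is a sum of *blocks* $c$, of two kinds.

- A pair gives the block $we_\theta-w'e_{\theta'}$. It has parameter $\theta_c=\theta$ and *amplitude* $a_c=|w-w'|+w'\|\theta-\theta'\|$.
- An unpaired term is a block by itself. It keeps its own parameter, and its amplitude is its weight.

Put $\lambda(\theta)=S|\nu|^2/2$. The *level* of a block is $\ell_c=\log a_c+\lambda(\theta_c)$. Blocks of amplitude zero are ignored.

**Theorem 6.** *Let $0<\epsilon<1$. Suppose that the Taylor coefficients of $f$ of degree at most $t$ are known to within $\epsilon e^{-t^2}$. In time $\exp(T^{O(1)})\log(2/\epsilon)$, Certified Pursuit outputs $\hat f$ such that every term of $\hat f$ is paired and every block of $f-\hat f$ has amplitude at most $\epsilon$.*

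The algorithm keeps an upper bound $m$ on all levels and searches for an update that passes a test. We show that every update that passes is correct. We also show that some update passes whenever a level exceeds $m-1$. If none passes, it is safe to lower $m$.

### 4.2 Probes

Let $\omega=1+\mathrm i$. For $\xi\in\mathbb R^d$ and $h\in\mathbb C^d$, define
$$B_\xi g(h)=\mathbb E_{x\sim\mathcal N(0,I)}\big[g(\omega(\xi+x))\,e^{h\cdot x}\big].$$
This is a form of the Bargmann transform, applied on the plane $\omega\mathbb R^d$. A Gaussian integral gives $B_\xi e_\theta=e^{\psi_\theta}$, where
$$\psi_\theta(h)=\omega\,\nu\cdot\xi+\mathrm i\,\xi^TA\xi+\tfrac12\log\det J+\tfrac12(\beta+h)^TJ(\beta+h),$$
$$J=J_\theta=(I-2\mathrm iA)^{-1},\qquad\beta=\beta_\theta=\omega\nu+2\mathrm iA\xi.$$

**Lemma 7.** *Let $\|\theta\|,\|\theta'\|\le1/50$ and $|\xi|\le S$.*

1. *We have $\|J\|\le1$, $\|J-I\|\le1/25$ and $\|J-J'\|_F\ge\|A-A'\|_F$.*
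2. *For all $h$,*
$$-1-\tfrac12|\beta+h|^2\le\mathrm{Re}\,\psi_\theta(h)-\nu\cdot\xi\le1+|\mathrm{Re}\,h|^2-\tfrac14|\beta+h|^2.$$
3. *For $|h|\le S$, we have $|\psi_\theta(h)-\psi_{\theta'}(h)|\le S^3\|\theta-\theta'\|$ and $|\nabla\psi_\theta(h)|\le2S$.*
4. *Let $w,w'>0$, $\eta=|w/w'-1|+\|\theta-\theta'\|$ and $|h_0|\le S/2$. Then some $h$ within $S^{-2}$ of $h_0$ satisfies*
$$|we^{\psi_\theta(h)}-w'e^{\psi_{\theta'}(h)}|\ge S^{-11}\min(1,\eta)\,\max\big(w|e^{\psi_\theta(h_0)}|,\,w'|e^{\psi_{\theta'}(h_0)}|\big).$$

We defer the proof to Appendix A.

For a block $c$, put $U_c=\log a_c+\mathrm{Re}\,\psi_{\theta_c}$. Part 3 gives
$$|B_\xi c(h)|\le2S^3e^{U_c(h)}\quad\text{for }|h|\le S.\tag{4}$$
Put $E=m+|\xi|^2/(2S)$. Completing the square in part 2 gives, for all $h$,
$$U_c(h)\le E+1+|\mathrm{Re}\,h|^2-(m-\ell_c)-\frac{|S\nu_c-\xi|^2}{2S}-\frac{|\beta_c+h|^2}4.\tag{5}$$

Call a block *near* if $|\nu_c-\xi/S|\le1/(4\Lambda)$. By (5), the probe suppresses all other blocks.

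Suppose that two near blocks contain terms of the same sum, either $f$ or $\hat f$. Their means differ by at most $1/(2\Lambda)$, so separation forces $\|A_c-A_{c'}\|_F\ge1/\Lambda$. By part 1, they are not twins. Thus **two near blocks can be twins only if one is an unpaired term of $f$ and the other is an unpaired term of $\hat f$**. In particular, no three are pairwise twins, and Theorem 4 applies to the near blocks.

### 4.3 The Algorithm

Each term of $\hat f$ carries a *label* $\gamma\le S^{-5}$, a power of two that records its certified relative accuracy. We maintain two invariants.

- **(I1)** Every term $we_\theta$ of $\hat f$ is paired, and its block has amplitude at most $\gamma w$.
- **(I2)** Every block has level at most $m$.

A *grid point* is a vector whose real and imaginary coordinates are multiples of $e^{-S^3}$. A *proposal* consists of a new term $we_\theta$ with $\theta=(\nu,A)$, a label $\gamma$, and grid points $\xi\in\mathbb R^d$ and $\zeta\in\mathbb C^d$. There are two kinds.

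- **Insertion.** The point $(\log w,\theta)$ belongs to a fixed $e^{-S}$-net of $[m-2S,m]\times\{\|\theta\|\le1/100\}$. We require that $\log w+\lambda(\theta)\le m+1$, and that $\theta$ is at least $2/\Lambda$ from every parameter of $\hat f$.
- **Replacement** of a term $w_0e_{\theta_0}$ with label $\gamma_0$. Put $b=\min(\gamma_0,\,e^{m+1-\lambda(\theta_0)}/w_0)$. The point $(w/w_0,\theta)$ belongs to a fixed $be^{-S}$-net of the ball $|w/w_0-1|+\|\theta-\theta_0\|\le b$. We require that $\gamma\le\gamma_0/2$.

Let $\hat f'$ be the sum that the proposal would produce. Let $\tilde B$ be the result of applying $B_\xi$ to our estimate of the degree-$t$ Taylor polynomial of $f-\hat f'$. Define
$$\Theta(h)=\gamma w\,|e^{\psi_\theta(h)}|\,\exp\big(\Lambda^2|h-\zeta|^2-2T^2\big).$$
The proposal is *accepted* if both of the following hold.

- **(C1)** $m-R^2\le\log(\gamma w)+\lambda(\theta)\le m-1$, $\ |S\nu-\xi|^2\le2SR^2$, and $|\beta_\theta+\zeta|\le R$.
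- **(C2)** $|\tilde B(h)|\le\Theta(h)$ at every grid point $h$ with $|h-\zeta|\le R$.

> **Algorithm 1: Certified Pursuit**
>
> 1. Set $\hat f=0$ and $m=S$.
> 2. While $m\ge\log\epsilon$: if some proposal is accepted, carry it out. Otherwise decrease $m$ by $1$.
> 3. Output $\hat f$.

Condition (C1) makes the proposed term visible above every source of error. Condition (C2) says that the new residual is tiny in comparison with that term. Let $G$ be the sum of $B_\xi c$ over the near blocks $c$ of $f-\hat f'$.

**Lemma 8.** *Assume the invariants and (C1). Then $|\xi|,|\zeta|\le S/4$, and every block of $f-\hat f'$ has level at most $m+3$. If $|h-\zeta|\le R$ and $\bar h$ is a grid point nearest to $h$, then*
$$|\tilde B(\bar h)-G(h)|\le\Theta(h)/4,\qquad\Theta(\bar h)\le2\Theta(h).$$

We defer the proof to Appendix B.

### 4.4 Accepted Proposals Are Correct

**Lemma 9.** *Carrying out an accepted proposal preserves the invariants.*

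*Proof.* Let $c_0$ be the block of $f-\hat f'$ that contains the new term. By (C1), it is near. It suffices to show that $a_{c_0}\le\gamma w$. Since $\gamma<1$, the new term is then paired, and (C1) shows that its block has level at most $m$. All other blocks were present before.

Suppose instead that $a_{c_0}>\gamma w$. For the near blocks, of which there are at most $k+1$, define
$$u_c(v)=U_c(\zeta+v)-\log(\gamma w)-\mathrm{Re}\,\psi_\theta(\zeta+v).$$
The corresponding Hessians are $J_c-J_\theta$, which have norm at most $1$. Part 3 of Lemma 7 gives $u_{c_0}(0)\ge-1$. By (C1) and part 2,
$$\log(\gamma w)+\mathrm{Re}\,\psi_\theta(\zeta+v)\ge E-2R^2-1-\tfrac12(R+|v|)^2.\tag{6}$$
Also $|\mathrm{Re}\,\zeta|\le R+1$, because $\mathrm{Re}\,\beta_\theta=\nu$. Combining (5), (6) and $\ell_c\le m+3$ gives
$$u_c(v)\le6R^2+3|v|^2\quad\text{for all }v.$$

Apply Theorem 4 with $K=2\Lambda^2$ and $L=T$. It yields a point $v_0$, a block $j$ and a set $\mathcal I$, with
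$$u_j(v_0)\ge2\Lambda^2|v_0|^2-T^2-1.\tag{7}$$
The upper bound on $u_j$ forces $|v_0|\le R/2$. Put $h_0=\zeta+v_0$.

The set $\mathcal I$ is a single unpaired term, a single pair, or two unpaired terms of opposite signs whose parameters are more than $S^{-4}$ apart. In each case, some $h$ within $S^{-2}$ of $h_0$ satisfies
$$\Big|\sum_{c\in\mathcal I}B_\xi c(h)\Big|\ge S^{-15}e^{U_j(h_0)}.$$
This is immediate in the first case, and it follows from parts 3 and 4 of Lemma 7 in the other two.

By Theorem 4(b) and (4), the remaining near blocks contribute at most $2kS^3e^{U_j(h_0)+2-T}$ at $h$. So $|G(h)|\ge\frac12S^{-15}e^{U_j(h_0)}$. Now (7) gives
$$|G(h)|\ge S^{-16}e^{T^2}\,\Theta(h)\ge3\Theta(h).$$
By Lemma 8, condition (C2) fails at $\bar h$. This is a contradiction. ∎

### 4.5 Making Progress

**Lemma 10.** *If the invariants hold and some block has level greater than $m-1$, then some proposal is accepted.*

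*Proof.* Let $c_*$ be such a block, and let $\xi$ be a grid point nearest to $S\nu_{c_*}$. Put $h_*=-\mathrm i\,\mathrm{Im}\,\beta_{c_*}$. The block $c_*$ is near, and part 2 of Lemma 7 gives $U_{c_*}(h_*)\ge E-3$.

By (I1), every block of $f-\hat f$ contains a term of $f$, so no two near blocks are twins. Apply Theorem 4 to the functions $U_c(h_*+\cdot)$ of the near blocks, with $K=2$ and $L=T^3$. It yields a point $h_0=h_*+v_0$ and a block $j$ such that
$$U_j(h_0)\ge E-3+2|v_0|^2-T^4,$$
and such that every other near block $c$ satisfies
$$U_c(h)\le U_j(h)-T^3+2\Lambda|h-h_0|^2\quad\text{for all }h.\tag{8}$$
Since $|\mathrm{Re}\,h_0|\le|v_0|$, comparison with (5) gives
$$(m-\ell_j)+\frac{|S\nu_j-\xi|^2}{2S}+\frac{|\beta_j+h_0|^2}4\le T^4+4.\tag{9}$$
All three summands are nonnegative.

We now build the proposal. If block $j$ is an unpaired term $w_je_{\theta_j}$, we propose an insertion. By (9), this term lies in the region covered by the insertion net. If block $j$ is a pair, we propose to replace its estimate. By the invariants, the true term lies in the ball covered by the replacement net.

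In either case, let $we_\theta$ be given by the net point nearest to the true term. For an insertion, the two side conditions follow from the invariants and the separation of $f$. The new block has amplitude at most $4e^{-S}a_j$ for an insertion, and at most $2w_0be^{-S}$ for a replacement. By (9), both are at most $e^{-S/2}a_j$.

Choose the power of two $\gamma$ with
$$\tfrac12e^{-T}a_j<\gamma w\le e^{-T}a_j.$$
Then $\gamma\le S^{-5}$, and for a replacement (I1) gives $\gamma\le\gamma_0/2$. Let $\zeta$ be a grid point nearest to $h_0$. Condition (C1) follows from (9), because $R^2=T^6$.

By (4) and (8), whenever $|h-\zeta|\le R$,
$$|G(h)|\le2S^3e^{U_j(h)}\Big(e^{-S/2}+k\,e^{-T^3+1+\Lambda^2|h-\zeta|^2}\Big)\le\Theta(h)/2.$$
Lemma 8 now gives (C2). ∎

*Proof of Theorem 6.* The invariants hold initially. Lemma 9 preserves them when a proposal is carried out, and Lemma 10 preserves them when $m$ decreases. At termination, $a_c\le e^{\ell_c}\le\epsilon$ for every block.

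By (I1), there are at most $k$ insertions. Each replacement at least halves a label, and (C1) keeps every label above $\epsilon e^{-2S}$. So there are $O(k(S+\log(1/\epsilon)))$ rounds.

In each round there are $\exp(T^{O(1)})$ proposals satisfying (C1), and each is tested at $\exp(T^{O(1)})$ points. Each value of $\tilde B$ is an explicit Gaussian integral of a polynomial with at most $(d+1)^t$ monomials. ∎

## 5 From Low to High Dimensions

As in [KMV10, MV10], we learn many projections and match the answers. All of our projections share one random subspace, which identifies the components.

*Proof of Theorem 1.* We may assume that $\rho$ exceeds a large constant. Let $P$ be an $n\times d_0$ matrix of independent standard Gaussians, where $d_0$ is even and is a large constant times $\log(2k)$. Put $A_j=\Sigma_j-I$. With probability at least $0.95$, the following statements all hold.

- We have $\|P\|\le n\rho$, by Markov's inequality.
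- For all $j$, the entries of $P^T\mu_j$ and $P^TA_jP$, and the column norms of $A_jP$, are $O(\rho\log 2k)$. This follows from the standard tail bounds for Gaussian linear and quadratic forms. The diagonal entries of $P^TA_jP$ have mean $\mathrm{tr}A_j$, and this is our only use of the trace condition.
- For all $j\neq l$, we have $|P^T(\mu_j-\mu_l)|\ge\frac12|\mu_j-\mu_l|$ and $\|P^T(A_j-A_l)P\|_F\ge\frac12\|A_j-A_l\|_F$.

To check the last statement, let $M=A_j-A_l$ and pair up the columns of $P$. This gives $d_0/2$ independent entries of $P^TMP$. Each has second moment $\|M\|_F^2$ and fourth moment at most $9\|M\|_F^4$. By the Paley–Zygmund inequality, each has modulus at least $\frac12\|M\|_F$ with probability at least $1/16$. The means are handled in the same way, and we take a union bound.

Set $\Lambda=\rho^{10}$. For $a,b\in[n]$, append the $a$-th and $b$-th standard basis vectors to $P$ as columns, and multiply the result by $\rho^{-4}$. Call this matrix $Z_{ab}$. Substituting $z=Z_{ab}y$ in (1) gives a Gaussian sum $f_{ab}$ in dimension $d=d_0+2$.

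The parameters of $f_{ab}$ have norm at most $1/100$. Their restrictions to the first $d_0$ coordinates do not depend on $a$ and $b$, and these restrictions are already $4/\Lambda$-separated. So Theorem 6 applies, with $T=Q^{O(1)}$. We use it with accuracy $\epsilon'=\epsilon^2/(n\Lambda^2)$.

Each Taylor coefficient of $f_{ab}$ is the expectation of the corresponding coefficient of $\exp(y\cdot Z^TX-\frac12y^TZ^TZy)$, where $Z=Z_{ab}$. In degree at most $t$, Cauchy's estimate bounds the latter by $e^2\big(d(1+|Z^TX|+\|Z\|)\big)^t$. Its second moment is therefore $(n\rho t)^{O(t)}$. By Chebyshev's inequality and a union bound, $(2n)^{Q^{O(1)}}\epsilon^{-4}$ samples determine all these coefficients to within $\epsilon'e^{-t^2}$, with probability at least $0.95$.

Every weight exceeds $\epsilon'$, so each run finds every component. The weight errors are at most $\epsilon'$ and the parameter errors are at most $2\epsilon'/\epsilon$. We match the outputs of different runs by their first $d_0$ coordinates.

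The last two coordinates of run $(a,b)$ then give $(\mu_j)_a$ and $(A_j)_{ab}$ to within $2\rho^8\epsilon'/\epsilon$. The assembled components are within parameter distance $\epsilon$ of the truth. Projecting the covariances onto the positive semidefinite cone and normalizing the weights preserves the stated accuracy. ∎

## 6 This Dependence on $k$ Is Inevitable

There are $\rho^{\Theta(r^2)}$ separated covariances in dimension $r$, but only about $s^r$ moments of order at most $s$. Related counting arguments appear in [HP15, RV17].

*Proof of Proposition 2.* Let
$$r=\Big\lceil\sqrt{2\log k/\log(\rho/4)}\Big\rceil\le3\sqrt{\log k/\log\rho}.$$
By a volume argument, there are symmetric $r\times r$ matrices $A_1,\dots,A_k$ of Frobenius norm at most $1/4$ that are $1/\rho$ apart. Any mixture of the Gaussians $\mathcal N(0,I+A_j)$ has aspect ratio $\rho$.

Put $s=\lfloor k^{1/r}/3\rfloor\ge Q^{1/7}$. There are at most $(2s+1)^r<k$ monomials of degree at most $2s$. So there is a real vector $a$ with $\sum_j|a_j|=1$ such that $\sum_ja_je^{z^TA_jz/2}$ has no Taylor terms of degree at most $2s$. In particular, $\sum_ja_j=0$.

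Give $F$ the weights $\frac1{2k}+\max(a_j,0)$, and give $F'$ the weights $\frac1{2k}+\max(-a_j,0)$. The first two properties are immediate.

Let $p_A$ be the density of $\mathcal N(0,I+A)$ relative to $\mathcal N(0,I)$. By (1), its Hermite component of degree $2u$ corresponds to the Taylor term $(z^TAz/2)^u/u!$, and its odd components vanish. So the component of $p_{2A}$ of degree $2u$ is $2^u$ times that of $p_A$. Moreover,
$$\|p_{2A_j}\|_{L^2(\mathcal N(0,I))}^2=\det(I-4A_j^2)^{-1/2}\le2.$$
The components of $p_{A_j}$ of degree above $2s$ therefore have total norm at most $2^{-s}$. The components of lower degree cancel in $\sum_ja_jp_{A_j}$. Hence $D(F,F')\le2^{-s}$. ∎

No output is accurate to within $1/(3k)$ for both mixtures. Every learner therefore needs $\Omega(2^{Q^{1/7}})$ samples, and at least that much time.

## 7 Conclusions

For mixtures of bounded aspect ratio, we have determined the cost of recovering overlapping components, up to the constant in the exponent of $Q$, when $n$ is at most polynomial in $k$. That constant is large, and the algorithm is not practical.

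Three questions remain open. The first is whether the trace condition can be removed in high dimensions; it enters only through the random projection. The second is whether the bound on the means can be removed for well-conditioned mixtures. The third is whether the exponent of $n$ must be a power of $Q$ when $n$ is very large, since Proposition 2 does not address the dependence on $n$.

## Appendix A: Basic Properties of Probes

*Proof of Lemma 7.*

**Part 1.** The matrix $J$ is normal, with eigenvalues $(1-2\mathrm i\alpha)^{-1}$, where $\alpha$ runs over the eigenvalues of $A$. This gives the first two bounds. The third follows from $2\mathrm i(A-A')=J^{-1}(J-J')J'^{-1}$.

**Part 2.** We have $-\|A\|_F^2\le\frac12\log|\det J|\le0$. The lower bound now follows from $\|J\|\le1$. For the upper bound, write $\beta+h=x+\mathrm iy$, so that $x=\nu+\mathrm{Re}\,h$. Since $\|J-I\|\le1/25$,
$$\tfrac12\mathrm{Re}\,(\beta+h)^TJ(\beta+h)\le0.52|x|^2-0.48|y|^2\le0.77|x|^2-\tfrac14|\beta+h|^2.$$
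Finally, $0.77|x|^2\le1+|\mathrm{Re}\,h|^2$.

**Part 3.** Put $\delta=\|\theta-\theta'\|$. Then
$$|\beta+h|\le2S,\quad|\beta-\beta'|\le2S\delta,\quad\|J-J'\|\le2\delta,\quad|\log\det J-\log\det J'|\le2\sqrt d\,\delta.$$
So $|\psi_\theta-\psi_{\theta'}|=O(S^2\delta)$. The complex gradient of $\psi_\theta$ is $J(\beta+h)$, which has norm at most $2S$.

**Part 4.** By part 3, the modulus of each term varies by a factor of at most $1.1$ on the ball of radius $S^{-2}$ about $h_0$. Let $x$ be the maximum of $|(w/w')e^{\psi_\theta-\psi_{\theta'}}-1|$ on this ball. If $x\ge1/10$, then at some point the two terms differ by at least $1/11$ of the larger one, and we are done.

Suppose that $x<1/10$. Then the quadratic $\log(w/w')+\psi_\theta-\psi_{\theta'}$ stays within $2x$ of a fixed multiple of $2\pi\mathrm i$ on the ball. Cauchy's estimates give
$$|\nabla\psi_\theta(h_0)-\nabla\psi_{\theta'}(h_0)|\le2xS^2,\qquad\|A-A'\|_F\le\|J-J'\|_F\le4\sqrt d\,xS^4.$$
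The mean can be recovered from the gradient through
$$\omega\nu=(I-2\mathrm iA)\nabla\psi_\theta(h_0)-h_0-2\mathrm iA\xi.$$
It follows that $\|\theta-\theta'\|\le xS^6$. Taking real parts and using part 3 gives $|\log(w/w')|\le2x+xS^9$. Hence $\min(1,\eta)\le xS^{10}$.

At the point where $x$ is attained, the two terms differ by at least $x/2$ times the maximum in the statement. ∎

## Appendix B: Errors in the Test

*Proof of Lemma 8.* The bounds on $\xi$ and $\zeta$ follow directly from (C1).

Only the block containing the new term needs a level bound. For an insertion, its level is at most $m+2$, by (I2) and the constraint $\log w+\lambda(\theta)\le m+1$. For a replacement, the new term stays paired with the same true term, because $2S^{-5}\le S^{-4}$. If the old amplitude was $a$, the new one is at most $2a+3w_0b$. So its level is at most $m+3$.

In particular, $r=f-\hat f'$ has at most $k+1$ blocks, each of amplitude at most $e^{m+3}$. Four errors separate $\tilde B(\bar h)$ from $G(h)$.

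**Blocks that are not near.** Such a block has $|S\nu_c-\xi|^2/(2S)\ge S/(32\Lambda^2)\ge2T^7$. Since $|\mathrm{Re}\,h|\le3R$, inequalities (4) and (5) bound the total contribution of these blocks by $e^{E-T^7}$.

**Rounding.** By (4) and part 2 of Lemma 7, $|B_\xi r|\le e^{m+2S^2}$ on the ball of radius $S$. Cauchy's estimate gives $|B_\xi r(h)-B_\xi r(\bar h)|\le e^{m-S}$.

**Truncation.** At any $z\in\mathbb C^d$, a block has modulus at most $a_c(1+|z|)^2\exp(|z|/50+|z|^2/100)$. Hence $|r(z)|\le\exp(m+S+|z|^2/50)$. Apply Cauchy's estimate to $\sigma\mapsto r(\sigma z)$ on the circle $|\sigma|=2$. It shows that the Taylor terms of degree above $t$ sum to at most
$$2^{-t}\exp(m+S+4|z|^2/50).$$
For $z=\omega(\xi+x)$, we have $|z|^2\le4S^2+4|x|^2$ and $|\bar h||x|\le0.08|x|^2+4S^2$. Since $\mathbb Ee^{0.4|x|^2}=5^{d/2}$, truncation changes $B_\xi r(\bar h)$ by at most $2^{-t}e^{m+5S^2}\le e^{m-S}$.

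**Errors in the coefficients.** There are at most $(d+1)^t$ monomials. Each is bounded by $(1+|z|)^t\le t!\,e^{1+|z|}$, so its image under $B_\xi$ at $\bar h$ is at most $t!\,e^{2S^2}$. The total error is at most $\epsilon e^{-t^2+O(t\log t)}\le e^{m-S}$, because $m\ge\log\epsilon$.

Since $E\ge m$, the four errors sum to at most $2e^{E-T^7}$. Inequality (6), which uses only (C1), gives $\Theta(h)\ge e^{E-5T^6}$. This proves the first inequality of the lemma. The second holds because $\log\Theta$ is $3S$-Lipschitz within distance $R+1$ of $\zeta$. ∎

## Appendix C: Approximate Isotropic Position

*Proof of Corollary 3.* Call a quantity *bounded* if its absolute value is at most $\Delta^{-O(1)}$. For the analysis, choose coordinates in which $F_1=\mathcal N(0,I)$. Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $\Sigma_j$. The Hellinger affinity of $F_1$ and $F_j$ is at least $1-D(F_1,F_j)$, so
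$$\prod_a\Big(1-\Big(\frac{\sigma_a-1}{\sigma_a+1}\Big)^2\Big)^{1/4}\exp\Big(-\tfrac14\mu_j^T(I+\Sigma_j)^{-1}\mu_j\Big)\ge\Delta.$$
It follows that $\Delta^4/4\le\sigma_a\le4/\Delta^4$, and that $|\mu_j|$ and $\|\Sigma_j-I\|_F$ are bounded.

Since $0\le\sigma-1-\log\sigma\le(\sigma-1)^2/\sigma$, the condition on determinants makes $\mathrm{tr}(\Sigma_j-I)$ bounded as well. Without that condition, the trace is at most $\sqrt n\,\|\Sigma_j-I\|_F$, which accounts for the second value of $Q$.

The covariance of the mixture is $\sum_jw_j\Sigma_j$ plus the covariance of the means. So the mean and covariance of the mixture obey bounds of the same kind. With probability at least $9/10$, so do the empirical mean and the empirical covariance $\hat\Sigma$ of $\mathrm{poly}(n/\Delta)$ samples.

Write $\hat\Sigma^{-1}=I+M$. Then $\|M\|_F$ is bounded, and so is
$$\mathrm{tr}M=-\mathrm{tr}(\hat\Sigma-I)-\mathrm{tr}\big(M(\hat\Sigma-I)\big).$$
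Consequently
$$\mathrm{tr}(\hat\Sigma^{-1}\Sigma_j-I)=\mathrm{tr}M+\mathrm{tr}(\Sigma_j-I)+\mathrm{tr}\big(M(\Sigma_j-I)\big)$$
is bounded.

The algorithm centers and whitens the data using these empirical estimates. Up to a rotation, the result does not depend on the original coordinates. It satisfies the three upper bounds of Definition 1 with a bounded $\rho$, and all of its covariances are at least $\Delta^{O(1)}I$.

For Gaussians with such covariances, Pinsker's inequality and the formula for relative entropy give $D\le\Delta^{-O(1)}D_p$. This supplies the separation required by Definition 1. It also shows that applying Theorem 1 with accuracy $\epsilon\Delta^{O(1)}$, and then undoing the whitening, gives an $\epsilon$-close estimate. ∎
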